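\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf On the Complexity of Population Monotonicity\\ in Flow Games and Set Cover Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow games are cooperative games on networks in which each player owns one arc and a coalition earns the maximum flow that its arcs can carry.
They are always totally balanced, and their convexity can be tested in polynomial time.
We study population monotonicity, which lies between these two properties.
We prove that deciding whether a flow game admits a population monotonic allocation scheme is EXPTIME-complete, even for acyclic networks with capacities written in unary and at most six arcs on every path.
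Hence, unconditionally, population monotonic flow games have no characterization that can be checked in polynomial time, and neither do population monotonic linear production games.
This rules out an efficient solution to a characterization problem posed by Wang, Xiao, Du and Xu.
We also prove EXPTIME-completeness for weighted set cover games, for metric facility location games, and for independent set games in which a player may own several edges.
\end{abstract}

\section{Introduction}

A cooperative game asks how a group should divide what it earns together.
A core allocation keeps the whole group from breaking up, but it gives no assurance while the group is still forming, since a newcomer may lower the shares of those already present.
Sprumont \cite{Spru90} therefore introduced \emph{population monotonic allocation schemes} (PMASs), which divide the value of every coalition so that nobody loses when the coalition grows.
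For cost games these are the budget-balanced cross-monotonic cost sharing schemes, and they give group strategyproof mechanisms \cite{MS01}.
Every convex game has a PMAS, and every game with a PMAS is totally balanced \cite{Spru90}.

Much work has gone into recognizing these three properties from the combinatorial structure that defines a game.
For the independent set games of Deng, Ibaraki and Nagamochi \cite{DIN99}, Xiao, Wang and Fang \cite{XWF21} characterized convexity and proposed population monotonicity as a next step.
Wang, Xiao, Du and Xu \cite{WXDX22} then characterized that property as well.
Efficient characterizations of population monotonicity were also found by Hamers, Miquel and Norde \cite{HMN14} for coloring games, by Xiao, Fang and Du \cite{XFD20} for vertex cover games, by Xiao and Fang \cite{XF22} for matching games, and by Solymosi \cite{Soly22} for assignment games.
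Norde, Moretti and Tijs \cite{NMT04} showed that spanning tree games always have a PMAS.
For set cover and facility location games, attention has centered on approximate budget balance \cite{IMM08,PT03}.
For arbitrary games there are dual descriptions \cite{NR02,Spru90}, which involve exponentially many coalitions.
On the negative side, Dobson, Leoni and Nasini \cite{DLN13} proved that recognizing totally balanced packing games is coNP-complete.

This paper takes up the problem with which Wang et al.\ \cite{WXDX22} close: to characterize population monotonicity for flow games \cite{KZ82} and linear production games \cite{Owen75}.
For flow games the two neighboring properties are easy.
Total balancedness always holds \cite{KZ82}, and Xiao, Zhang and Fang \cite{XZF26} recently showed that convexity can be tested in polynomial time, and in linear time on acyclic networks.
We prove that deciding population monotonicity is EXPTIME-complete for each of the following classes:
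\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item flow games with one arc per player and no public arcs, even on acyclic networks with unary capacities and at most six arcs on every path (Theorem \ref{thm:flow});
\item linear production games, even with a $0/1$ technology matrix and unit prices (Corollary \ref{cor:lp});
\item weighted set cover games and metric facility location games, even with unary costs (Theorem \ref{thm:cover} and Corollary \ref{cor:fl});
\item independent set games in which a player may own several edges, even on complete multipartite graphs (Corollary \ref{cor:is}).
\end{enumerate}
Since $\mathrm{P}\neq\mathrm{EXPTIME}$, none of these classes has a polynomial time test, whether or not $\mathrm{P}=\mathrm{NP}$.
We know of no earlier hardness result for population monotonicity in these classes.

The proofs start from a familiar fact: in a nonnegative game, a PMAS pays two nested coalitions of equal value in the same way (see \cite[Proposition 3]{Soly22}).
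We design games in which such equalities carry payoffs along exponentially long sequences of coalitions, while nested coalitions whose values differ by one act as logical gates.
The encoding of Horn clauses by linear constraints goes back to Dobkin, Lipton and Reiss \cite{DLR79}, and the rise in complexity under succinct descriptions to Papadimitriou and Yannakakis \cite{PY86}.
Our sequences of coalitions resemble those of reconfiguration problems \cite{Ito11}.
The main difficulty is that a PMAS must serve \emph{all} coalitions, and most coalitions encode no step of any computation.

Section \ref{sec:pre} fixes terminology.
Section \ref{sec:gate} introduces the auxiliary problem from which we reduce.
Section \ref{sec:flow} treats flow games and linear production games.
Section \ref{sec:cover} treats set cover games and derives the results on facility location and independent set games.
Section \ref{sec:end} lists some open questions.

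\section{Preliminaries}
\label{sec:pre}

\subsection{Networks and vectors}
A \emph{network} is a digraph with a source $s$, a sink $t$ and positive integer arc capacities.
In an acyclic network every flow decomposes into flows along $s$--$t$ paths.
Given a maximum flow and a minimum cut, every arc of the cut is saturated, and every path in the decomposition contains exactly one arc of the cut.

We write $[n]=\{1,\dots,n\}$.
A \emph{subcube} of $\{0,1\}^n$ is obtained by fixing some coordinates, possibly none.
Vectors in $\mathbb{R}^3$ are compared coordinatewise, and $y\wedge y'$ is the coordinatewise minimum.
We write $|y|=y_1+y_2+y_3$, also when $y$ has negative entries.
The unit vectors are $e_1,e_2,e_3$.

\subsection{Cooperative games}
A \emph{game} $\Gamma=(N,\gamma)$ has a finite player set $N$ and a function $\gamma:2^N\to\mathbb{R}$ with $\gamma(\emptyset)=0$.
A \emph{PMAS} is a family $(x_{S,i})_{i\in S\subseteq N}$ such that
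\begin{equation}
\label{eq:pmas}
\sum_{i\in S}x_{S,i}=\gamma(S)\quad\text{for } S\subseteq N,
\qquad
x_{S,i}\le x_{S',i}\quad\text{for } i\in S\subseteq S'\subseteq N.
\end{equation}
A game with a PMAS is \emph{population monotonic}.
For a cost game $(N,c)$ the inequalities are reversed.
Thus, for any $\mu\in\mathbb{R}^N$, the cost game has a PMAS if and only if the game $\gamma(S)=\sum_{i\in S}\mu_i-c(S)$ has one.

In every class that we consider, all coalition values can be computed in exponential time, and \eqref{eq:pmas} is a linear system of exponential size.
So all our recognition problems belong to EXPTIME, and only hardness needs proof.
Hardness refers to polynomial time many-one reductions.

We read information from a PMAS by splitting the players into three teams.

\begin{lemma}
\label{lem:team}
Let $x$ be a PMAS of a nonnegative game $(N,\gamma)$, and let $T_1,T_2,T_3$ partition $N$.
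Define $f(S)\in\mathbb{R}^3$ by $f_p(S)=\sum_{i\in S\cap T_p}x_{S,i}$.
Then $|f(S)|=\gamma(S)$ and $f_p(S)\ge\gamma(S\cap T_p)\geq 0$.
Moreover, $S\subseteq S'$ implies $f(S)\le f(S')$, with equality if $\gamma(S)=\gamma(S')$.
\end{lemma}
\begin{proof}
The identity is part of \eqref{eq:pmas}, and the lower bound follows by comparing $S$ with $S\cap T_p$.
Since $x_{S',i}\ge\gamma(\{i\})\ge0$ for all $i\in S'$, the inequalities in \eqref{eq:pmas} give $f(S)\le f(S')$.
Comparable vectors with the same sum are equal.
\end{proof}

\section{Hardness of gate systems}
\label{sec:gate}

The vectors $\chi_1=(0,1,1)$, $\chi_2=(1,0,1)$ and $\chi_3=(1,1,0)$ are called \emph{colors}.
A \emph{gate system} consists of
\begin{itemize}[itemsep=0pt]
\item an integer $n\geq 1$, written in unary;
\item a finite set $R$ of \emph{symbols}, including three \emph{constants} $\kappa_1,\kappa_2,\kappa_3$;
\item a set $I_r\subseteq[n]$ for each $r\in R$, with $I_r=[n]$ for the constants;
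\item a list of \emph{gates} $g=(R_g,Q_g)$, where $\emptyset\neq R_g\subseteq R$ and $Q_g$ is a subcube of $\{0,1\}^n$.
\end{itemize}
A \emph{solution} assigns a vector $y_r(z)\in\mathbb{R}^3$ with $|y_r(z)|=2$ to every $r\in R$ and $z\in\{0,1\}^n$, so that
\begin{enumerate}[label=(S\arabic*),itemsep=0pt]
\item $y_{\kappa_q}(z)=\chi_q$ for $q=1,2,3$;
\item $y_r(z)$ does not depend on $z_i$ for $i\in I_r$;
\item $\big|\bigwedge_{r\in R_g}y_r(z)\big|\ge1$ for every gate $g$ and every $z\in Q_g$.
\end{enumerate}
A \emph{coloring} is a solution whose values are all colors.
For a coloring, (S3) says that no gate sees all three colors.

\begin{lemma}
\label{lem:gate}
For every language in $\mathrm{EXPTIME}$ there is a polynomial time map from words to gate systems such that words in the language give systems with a coloring, and all other words give systems with no solution.
\end{lemma}
\begin{proof}
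EXPTIME is closed under complementation and equals alternating polynomial space \cite{CKS81}.
Take an alternating polynomial space machine for the complement of the language, and fix an input word.
Store the tape in Boolean variables $z_1,\dots,z_n$, and store the state and head position in a line number.
This gives a program of polynomial size that starts in line $1$ with $z=0$, first writes the input, and has lines of the following forms:
accept; reject; branch existentially or universally to two lines; jump to one of two lines according to $z_i$; set $z_i$ to a given bit and jump.
The word is in the language if and only if the configuration $(1,0)$ is not accepting.

We first describe acceptance by Horn rules, each imposed on a subcube, which is the whole cube unless stated otherwise.
Introduce a Boolean function $a_j(z)$ for each line $j$.
If $j'$ and $j''$ denote the successors of line $j$, its rules are as follows.
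\begin{itemize}[itemsep=0pt]
\item Accept: $\mathsf{true}\Rightarrow a_j$. Reject: no rule.
\item Existential branch: $a_{j'}\Rightarrow a_j$ and $a_{j''}\Rightarrow a_j$. Universal branch: $a_{j'}\,\&\,a_{j''}\Rightarrow a_j$.
\item Test of $z_i$: $a_{j'}\Rightarrow a_j$ on $\{z_i=0\}$, and $a_{j''}\Rightarrow a_j$ on $\{z_i=1\}$.
\item Assignment $z_i:=\delta$: take a new function $a'_j$, required not to depend on $z_i$. Impose $a_{j'}\Rightarrow a'_j$ on $\{z_i=\delta\}$, and $a'_j\Rightarrow a_j$ everywhere.
\end{itemize}
Finally, impose $a_1\Rightarrow\mathsf{false}$ on the subcube $\{0\}$.
By induction, the rules of the lines force $a_j(z)$ to be true at every accepting configuration $(j,z)$.
They are all satisfied if $a_j(z)$ and $a'_j(z)$ are true exactly when $(j,z)$ is accepting.
Hence the full set of rules is satisfiable if and only if the word is in the language.

Next we translate the rules into gates.
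Each Boolean function becomes a symbol, with $I_{a_j}=\emptyset$ and $I_{a'_j}=\{i\}$.
We identify $\mathsf{true}$ with $\kappa_1$ and $\mathsf{false}$ with $\kappa_2$.
For each of these symbols $a$, add the gate $\{\kappa_1,\kappa_2,a\}$ on the whole cube.
Write each rule as $a\,\&\,b\Rightarrow h$, possibly with $a=b$.
For this rule add two new symbols $\rho,\sigma$ with $I_\rho=I_\sigma=\emptyset$, and the following gates on the subcube of the rule:
\begin{equation}
\label{eq:gadget}
\{\kappa_2,\kappa_3,\rho,\sigma\},\qquad \{b,\kappa_3,\rho\},\qquad \{a,\rho,\sigma\},\qquad \{\sigma,\kappa_1,h\}.
\end{equation}

Suppose that the rules are satisfiable.
Use $\chi_1$ for true and $\chi_2$ for false.
Give $\rho$ the color $\chi_3$ where $b$ is true, give $\sigma$ the color $\chi_3$ where both $a$ and $b$ are true, and give them $\chi_2$ elsewhere.
No gate then sees three colors, so this is a coloring.

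Conversely, let $y$ be a solution, and let $\{p,q,q'\}=\{1,2,3\}$.
If a gate sees $\chi_p$ and $\chi_q$, then the minimum in (S3) is at most $\chi_p\wedge\chi_q=e_{q'}$, and so equals $e_{q'}$.
Thus every vector in that gate dominates $e_{q'}$.
Also, a vector of sum $2$ that dominates $e_q$ and $e_{q'}$ equals $\chi_p$.
Declare a symbol true at $z$ if its value there is $\chi_1$.
Suppose that $a$ and $b$ are true at a point where the rule $a\,\&\,b\Rightarrow h$ applies.
The first gate in \eqref{eq:gadget} gives $y_\rho,y_\sigma\ge e_1$.
The second gives $y_\rho\ge e_2$, so $y_\rho=\chi_3$.
The third gives $y_\sigma\geq e_2$, so $y_\sigma=\chi_3$.
The fourth gives $y_h\ge e_2$, and the gate $\{\kappa_1,\kappa_2,h\}$ gives $y_h\ge e_3$.
Hence $h$ is true, and every rule is satisfied.
\end{proof}

\section{Population monotonicity of flow games}
\label{sec:flow}

The \emph{flow game} on a network $D$ with arc set $E$ is $\Gamma_D=(E,\gamma)$, where $\gamma(S)$ is the value of a maximum $s$--$t$ flow using only arcs of $S$.
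Fix a gate system.
We construct a network in which a coalition can select a pair $(r,z)$ by containing one arc from each of several bundles.
Up to a fixed shift, the payoffs of three teams in this coalition will be the vector $y_r(z)$.

The \emph{main blocks} are $R$ and the sets $Z_i=\{(i,0),(i,1)\}$ for $i\in[n]$.
There are two further \emph{blocks} $C_p=\{o_p,m_p\}$ for $p=1,2$.
The elements of these $k=n+3$ blocks are called \emph{tokens}.
For $z\in\{0,1\}^n$ put $\langle z\rangle=\{(i,z_i):i\in[n]\}$.
For a subcube $Q$, let $\langle Q\rangle$ be the set of tokens $(i,\delta)$ such that $z_i=\delta$ throughout $Q$.

The constraints are enforced by \emph{collectors}.
A collector $F$ has a token set $W_F$, a \emph{defect} $d_F\in\{0,1\}$ and an \emph{outlet} in $\{0,1,2\}$, as listed below.
\begin{center}
\begin{tabular}{lllcc}
\hline
type & one for each & $W_F$ & $d_F$ & outlet\\
\hline
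flip & $r\in R$, $i\in I_r$ & $\{r\}\cup Z_i$ & $0$ & $0$\\
gate & gate $g$ & $R_g\cup\langle Q_g\rangle$ & $1$ & $0$\\
upper & $p\in[2]$, $q\in[3]$ & $\{\kappa_q,o_p,m_p\}\cup\langle0\rangle$ & $(\chi_q)_p$ & $p$\\
lower & $p\in[2]$, $q\in[3]\setminus\{p\}$ & $\{\kappa_q,m_p\}\cup\langle0\rangle$ & $0$ & $p$\\
\hline
\end{tabular}
\end{center}
Let $J_F$ be the set of blocks that meet $W_F$.
In every case $R\in J_F$, and at most one block has more than one token in $W_F$.

The network $D$ has vertices $s$, $s'$, $t_0=t$, $t_1$, $t_2$, and a vertex $v_B$, $v_u$, $v_F$ for every block $B$, token $u$ and collector $F$.
With $\Lambda=11k+5$, its arcs are:
\begin{itemize}[itemsep=0pt]
\item $\pi_1=(t_1,t)$, $\pi_2=(t_2,t)$ and $\pi_3=(s,s')$, of capacity $\Lambda$;
\item for each block $B$, the arc $(s',v_B)$ of capacity $11$;
\item for each token $u\in B$, the arc $(v_B,v_u)$ of capacity $9$;
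\item for each collector $F$ with outlet $p$, the arc $(v_F,t_p)$ of capacity $9|J_F|-d_F$;
\item for each collector $F$ and each $u\in W_F$, a \emph{link} $(v_u,v_F)$ of capacity $\Lambda$;
\item for each token $u$, an \emph{exit} of capacity $\Lambda$, which is $(v_u,t_p)$ if $u=m_p$ and $(v_u,t)$ otherwise;
\item for each of the four lower collectors $F$, an \emph{entry} $(s,v_F)$ of capacity $1$.
\end{itemize}
We identify blocks, tokens and collectors with their arcs.
The network is acyclic, every path has at most six arcs, and every flow has value less than $\Lambda$.

We begin by computing the value of an arbitrary coalition $S$.
A \emph{path of $S$} is an $s$--$t$ path with all its arcs in $S$.
A token or an entry is \emph{live} if it lies on a path of $S$, and $L(S)$ is the set of live tokens.
A block is \emph{active} if it contains a live token.
A collector $F$ \emph{controls} $S$ if all blocks in $J_F$ are active and every path of $S$ through one of them uses $F$.
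In that case the live tokens of these blocks lie in $W_F$.
At most one collector controls $S$, because $R\in J_F$ and a path uses at most one collector.
If there is none, we write $F=\bot$ and put $W_\bot=J_\bot=\emptyset$ and $d_\bot=0$.

A block is \emph{crowded} if it is not in $J_F$ and has at least two live tokens.
For $p=1,2$, let $\varepsilon_p(S)$ count the live entries of collectors other than $F$ with outlet $p$.
Put
\[
w(S)=9\cdot\#\{\text{active blocks}\}+2\cdot\#\{\text{crowded blocks}\}-d_F .
\]

\begin{lemma}
\label{lem:value}
Every coalition $S$ satisfies $\gamma(S)=w(S)+\varepsilon_1(S)+\varepsilon_2(S)$.
\end{lemma}
\begin{proof}
Take the controlling collector $F$ if there is one, the live entries of all other collectors, the crowded blocks, and the unique live token of each remaining active block outside $J_F$.
These arcs meet every path of $S$, and their total capacity is $w(S)+\varepsilon_1(S)+\varepsilon_2(S)$.
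This proves the upper bound.

For the lower bound, fix a minimum cut $K$ and a path decomposition of a maximum flow in the subnetwork $S$.
No arc of capacity $\Lambda$ is in $K$.
Define the \emph{scope} of a block $B$, or of a token in $B$, to be $\{B\}$, and the scope of a collector $F'$ to be $J_{F'}$.

If $B$ is in the scope of an arc of $K$, then at least $6$ units of flow pass through both $B$ and that arc.
This is clear for blocks and tokens.
A saturated collector $F'$ receives at least $9|J_{F'}|-1$ units from blocks, since a collector with an entry has defect zero.
Each block supplies at most $9$ of these units, except that one block may supply up to $11$.
So each block in $J_{F'}$ supplies at least $6$.
Every flow path meets $K$ once and a block carries at most $11<12$ units, so the scopes of distinct arcs of $K$ are disjoint.

Every path of $S$ through a block $B$ meets $K$ in an arc whose scope contains $B$, and by disjointness this is the same arc for all such paths.
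It follows that a collector in $K$ controls $S$, and so equals $F$.
An active block outside the scope of a collector of $K$ is represented in $K$ by itself or by its only live token.
It therefore contributes at least $9$ to the capacity of $K$, and it contributes $11$ if it is crowded.
A live entry is in $K$ unless its collector is.
Whether or not $F\in K$, the capacity of $K$ is thus at least $w(S)+\varepsilon_1(S)+\varepsilon_2(S)$.
\end{proof}

\begin{lemma}
\label{lem:flowsound}
If $\Gamma_D$ has a PMAS, then the gate system has a solution.
\end{lemma}
\begin{proof}
For $p=1,2$, let $T_p$ consist of $\pi_p$, the lower collectors with outlet $p$, and their entries.
Let $T_3$ contain all other arcs, and take $f$ from Lemma \ref{lem:team}.

A \emph{transversal} is a set $X$ with one token from each block.
Let $S_X$ consist of $\pi_1,\pi_2,\pi_3$, all blocks, the tokens of $X$ and their exits.
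Say that $X$ \emph{fits} a collector $F$ if its tokens in the blocks of $J_F$ lie in $W_F$.
In that case, obtain $S_{X,F}$ from $S_X$ by adding $F$ and replacing the exits of these tokens with their links to $v_F$.
Suppose that $X$ and $X'$ both fit $F$ and agree outside $J_F$.
By Lemma \ref{lem:value},
\[
\gamma(S_X)=\gamma(S_X\cup S_{X,F})=9k,
\qquad
\gamma(S_{X,F})=\gamma(S_{X',F})=\gamma(S_{X,F}\cup S_{X',F})=9k-d_F .
\]
Lemma \ref{lem:team} now gives
\begin{equation}
\label{eq:collector}
f(S_{X',F})=f(S_{X,F})\le f(S_X),\qquad |f(S_X)-f(S_{X,F})|=d_F .
\end{equation}
Define
\[
y_r(z)=f(S_X)-(9k-2)e_3,\qquad\text{where } X=\{r,m_1,m_2\}\cup\langle z\rangle .
\]
Then $|y_r(z)|=2$.
For flip collectors, \eqref{eq:collector} gives (S2).
For the collector of a gate $g$ and $z\in Q_g$, it shows that the vectors $y_r(z)$ with $r\in R_g$ dominate a common vector of sum $1$.
This gives (S3).

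To prove (S1), fix $q\in[3]$ and $p\in[2]$.
Let $X=\{\kappa_q,m_1,m_2\}\cup\langle0\rangle$, and obtain $X'$ by replacing $m_p$ with $o_p$.
Deleting $\pi_p$ from $S_{X'}$ preserves its value and leaves no member of $T_p$, so $f_p(S_{X'})=0$.
For the upper collector $F$ of $(p,q)$, \eqref{eq:collector} yields $f_p(S_{X,F})=f_p(S_{X',F})=0$.
Hence $f_p(S_X)\le d_F=(\chi_q)_p$.

The reverse inequality is trivial if $p=q$.
Otherwise let $F$ be the lower collector of $(p,q)$.
Adding its entry to $S_{X,F}$ leaves the value at $9k$ and creates an $s$--$t$ path of capacity $1$ inside $T_p$.
By Lemma \ref{lem:team}, $f_p(S_X)=f_p(S_{X,F})\ge1=(\chi_q)_p$.
So $y_{\kappa_q}(0)$ and $\chi_q$ agree in two coordinates and have the same sum.
They are therefore equal, and (S2) extends this to all $z$.
\end{proof}

\begin{lemma}
\label{lem:flowcomplete}
If the gate system has a coloring, then $\Gamma_D$ has a PMAS.
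\end{lemma}
\begin{proof}
Let $y$ be a coloring.
For a coalition $S$ with controlling collector $F$, possibly $\bot$, put
\[
\Omega(S)=\{(r,z):\{r\}\cup\langle z\rangle\subseteq L(S)\cup W_F\}.
\]
For $p=1,2$, define $\eta_p(S)\in\{0,1\}$ by the first of the following rules that applies.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If a main block is inactive, or $m_p$ is not live, or $F$ is an upper collector with outlet $p$, then $\eta_p(S)=0$.
\item If a main block is crowded, then $\eta_p(S)=1$.
\item Otherwise $\eta_p(S)=\min\{y_r(z)_p:(r,z)\in\Omega(S)\}$.
\end{enumerate}
Pay $\eta_p(S)+\varepsilon_p(S)$ to $\pi_p$ for $p=1,2$, pay $w(S)-\eta_1(S)-\eta_2(S)$ to $\pi_3$, and pay nothing to the other arcs.
Each of these three amounts is zero when its recipient is absent from $S$.
Indeed, no token is live without $\pi_3$, and neither $m_p$ nor the entry of a collector with outlet $p$ is live without $\pi_p$.
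By Lemma \ref{lem:value}, the members of $S$ receive $\gamma(S)$ in total.

To check monotonicity, let $S\subseteq S'$ have controlling collectors $F$ and $F'$.
Whatever is live in $S$ is live in $S'$.
We shall use the following fact:
\begin{equation}
\label{eq:control}
\text{if $F'\ne\bot$ and all blocks in $J_{F'}$ are active in $S$, then $F=F'$.}
\end{equation}
It holds because every path of $S$ is a path of $S'$.

\medskip
\emph{Step 1: $\eta_p(S)\le\eta_p(S')$.}
Suppose that $\eta_p(S)=1$.
Then all main blocks are active in $S$, and $m_p$ is live.
By \eqref{eq:control}, $F=F'$ whenever $F'$ is a collector with outlet $0$ or $p$.
In particular, rule (a) does not apply to $S'$.
We are done if rule (b) applies, so assume that no main block is crowded in $S'$.

If $F'$ is a collector with outlet $0$, then $F=F'$, and each main block outside $J_F$ has the same single live token in $S$ and $S'$.
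Otherwise $L(S')\cup W_{F'}$ has exactly one token in each main block, and this token is already live in $S$.
In both cases no main block is crowded in $S$, and $\Omega(S')\subseteq\Omega(S)$.
Rule (c) gives $\eta_p(S')\geq\eta_p(S)$.

\medskip
\emph{Step 2: the payoff of $\pi_p$ does not decrease for $p=1,2$.}
We have $\varepsilon_p(S')\ge\varepsilon_p(S)$ unless $F'$ is a lower collector with outlet $p$ and $F\ne F'$.
In this exceptional case $\varepsilon_p$ drops by at most one.
By \eqref{eq:control}, a main block or $C_p$ is inactive in $S$, so $\eta_p(S)=0$.
On the other hand, rule (c) applies to $S'$ with $\Omega(S')=\{(\kappa_q,0)\}$ for some $q\ne p$.
So $\eta_p(S')=1$, which makes up for the drop.

\medskip
\emph{Step 3: the payoff of $\pi_3$ does not decrease.}
We must show that $w$ grows by at least as much as $\eta_1+\eta_2$, which grows by at most $2$.
A crowded block of $S$ stays crowded in $S'$ unless it belongs to $J_{F'}$.
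There is at most one such exception, since it has two tokens in $W_{F'}$.
So if $S'$ has more active blocks than $S$, then $w$ grows by at least $9-2-1\geq 2$.

Assume now that $S$ and $S'$ have the same active blocks.
By \eqref{eq:control}, $F'\in\{F,\bot\}$.
Hence crowded blocks stay crowded and $d_{F'}\le d_F$.
If a new block becomes crowded, then $w$ grows by at least $2$.
So assume that the crowded blocks are also the same, in which case
\[
w(S')-w(S)=d_F-d_{F'}.
\]

Suppose that $F'=F$.
Then $L(S)\cup W_F$ and $L(S')\cup W_F$ agree on all blocks that are not crowded.
Moreover, $m_p$ is live in both coalitions or in neither, unless $F$ is an upper collector with outlet $p$.
Hence $\eta_1$ and $\eta_2$ do not change.

Suppose finally that $F'=\bot\ne F$.
Every block that is not crowded has the same live tokens in $S$ and $S'$, so again $m_p$ is live in both or in neither.
If a main block is inactive, then $\eta_1$ and $\eta_2$ remain zero.
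If a main block is crowded, then $F$ has outlet $0$, and $\eta_1$ and $\eta_2$ do not change.
Otherwise $\Omega(S')$ consists of a single pair $(r,z)\in\Omega(S)$, and we go through the types of $F$.
\begin{itemize}[itemsep=0pt]
\item If $F$ is a flip collector, then $y$ is constant on $\Omega(S)$ by (S2), and nothing changes.
\item If $F$ belongs to a gate $g$, then $\Omega(S)=R_g\times\{z\}$ and $z\in Q_g$. By (S3), $\eta_1+\eta_2$ grows by at most $|y_r(z)|-\big|\bigwedge_{r'\in R_g}y_{r'}(z)\big|\le1=d_F$.
\item If $F$ is the upper collector of $(p,q)$, then $\Omega(S)=\{(\kappa_q,0)\}$. Only $\eta_p$ can grow, and it grows by at most $(\chi_q)_p=d_F$.
\item If $F$ is a lower collector, then $\Omega(S)=\Omega(S')$, and nothing changes.
\end{itemize}
In every case the growth is at most $d_F=w(S')-w(S)$, as required.
\end{proof}

These lemmas combine into our main theorem.

\begin{theorem}
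\label{thm:flow}
Deciding whether a flow game is population monotonic is $\mathrm{EXPTIME}$-complete.
This holds even if the network is acyclic, every path has at most six arcs, and the capacities are written in unary.
\end{theorem}
\begin{proof}
Given a language in EXPTIME and a word, form the gate system of Lemma \ref{lem:gate} and then the network $D$.
This takes polynomial time, and all capacities are at most $11(n+3)+5$.
If the word is in the language, then the system has a coloring, and $\Gamma_D$ has a PMAS by Lemma \ref{lem:flowcomplete}.
Otherwise the system has no solution, and $\Gamma_D$ has no PMAS by Lemma \ref{lem:flowsound}.
\end{proof}

A \emph{linear production game} \cite{Owen75} is given by a nonnegative matrix $A$ with no zero column, a price vector $c$ and a resource vector $b^i\ge0$ for each player $i$.
The value of $S$ is $\max\{c^{\top}\xi:A\xi\le\sum_{i\in S}b^i,\ \xi\ge0\}$.

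\begin{corollary}
\label{cor:lp}
Deciding whether a linear production game is population monotonic is $\mathrm{EXPTIME}$-complete.
This holds even if $A$ is a $0/1$ matrix with at most six ones per column, all prices equal one, and each player is the sole owner of a single resource.
\end{corollary}
\begin{proof}
The networks in Theorem \ref{thm:flow} have polynomially many $s$--$t$ paths.
Let $A$ be the incidence matrix of arcs and $s$--$t$ paths, and give each player the capacity of its arc as its resource.
With unit prices, the resulting game is the flow game.
\end{proof}

\section{Population monotonicity of set cover games}
\label{sec:cover}

A \emph{weighted set cover game} is given by a family of sets with positive integer costs whose union is the player set $N$.
The cost $c(S)$ is the least total cost of a subfamily covering $S$.
We again reduce from gate systems.

First we enlarge the given system.
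Add symbols $\iota_1,\iota_2,\iota_3$ with $I_{\iota_q}=[n]$, and continue to write $R$ for the symbol set.
On the whole cube, add the gate $\{\iota_q,\kappa_p\}$ for all $p\ne q$, and a gate $g_r=\{r\}$ for every $r\in R$.
Consider the condition
\begin{equation}
\label{eq:iota}
y_{\iota_q}(z)=2e_q\qquad\text{for } q=1,2,3 \text{ and all } z.
\end{equation}
A coloring of the original system extends by \eqref{eq:iota} to a nonnegative solution of the enlarged one.
Conversely, for vectors of sum $2$, conditions \eqref{eq:iota} and (S3) imply (S1).
To see this, let $y=y_{\kappa_p}(z)$ and $\{p,q,q'\}=[3]$.
From $1\le|y\wedge2e_q|\le\min\{y_q,y_q+y_p\}$ we get $y_q\ge1$ and $y_{q'}\le1$.
Exchanging $q$ and $q'$ gives $y=\chi_p$.

Let $G$ consist of the gates and one extra label $g_0$, with $R_{g_0}=\{\iota_1,\iota_2,\iota_3\}$ and $Q_{g_0}=\{0,1\}^n$.
Condition (S3) is not imposed on $g_0$.
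In this section the \emph{blocks} are $R$, $G$, $Z_1,\dots,Z_n$ and disjoint copies $Z'_1,\dots,Z'_n$.
Their number is $k=2n+2$, and their union is $U$.
A transversal of the blocks is written $\langle r,g,z,z'\rangle$.
It is \emph{valid} if $r\in R_g$, $z\in Q_g$, and $z_i=z'_i$ for all $i\notin I_r$.

Each violation of validity is witnessed by at most three elements from distinct blocks.
We call these witnessing sets \emph{forbidden patterns}; there are polynomially many.
For a forbidden pattern $H$, let $C_H$ be the union of the blocks meeting $H$, with $H$ removed.
A transversal contains $H$ if and only if it is disjoint from $C_H$.
We define \emph{clauses} $C\subseteq U$ with \emph{bonuses} $\beta_C$:
\begin{itemize}[itemsep=0pt]
\item every block other than $R$ is a clause with bonus $2$;
\item $R\cup\{g_0\}$ is a clause with bonus $1$;
\item $R$ and the sets $C_H$ are clauses with bonus $0$.
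\end{itemize}
Thus a transversal is valid if and only if it meets every clause.
For $X\subseteq U$ put
\[
\ell(X)=\max_C|X\setminus C|,\qquad V(X)=\max_C\big(6|X\setminus C|+\beta_C\big).
\]
Both functions are nondecreasing, and $6\ell\le V\le6\ell+2$.
Call $X$ \emph{critical} if it is a valid transversal or arises from one by deleting an element.
A critical set has $\ell(X)=k-1$ and
\begin{equation}
\label{eq:critical}
V(X)-6(k-1)=
\begin{cases}
2&\text{if } X\cap R\ne\emptyset,\\
1&\text{if } X\cap R=\emptyset\text{ and } g_0\notin X,\\
0&\text{if } X\cap R=\emptyset\text{ and } g_0\in X.
\end{cases}
\end{equation}
Let $X_0$ consist of $g_0$ and the $2n$ elements that encode $z=z'=0$, so that $|X_0|=k-1$.
Define the nondecreasing vector function
\[
a(X)=6|X\cap X_0|\,e_3+\sum_{p:\,\iota_p\in X}2e_p .
\]

\begin{lemma}
\label{lem:level}
Every $X\subseteq U$ satisfies $V(X)\ge|a(X)|$.
Moreover, if $u\notin X$ and $\ell(X)=\ell(X\cup\{u\})\le k-1$, then $X\cup\{u\}$ is a valid transversal.
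\end{lemma}
\begin{proof}
Suppose that $X$ contains $j$ of the symbols $\iota_p$.
If $j=0$, the clause $R$ gives $V(X)\ge6|X\cap X_0|=|a(X)|$.
If $j\ge1$, the clause $G$ gives $V(X)\ge6(|X\cap X_0|-1+j)+2\ge|a(X)|$.

For the second assertion, $X\cup\{u\}$ meets every clause, since otherwise $\ell(X\cup\{u\})=|X|+1>\ell(X)$.
If it met some block twice, then at least $k$ of its elements would lie outside any other given block, contrary to $\ell(X\cup\{u\})\le k-1$.
So it is a transversal that meets every clause.
\end{proof}

The player set is $U\cup P$, where $P=\{\pi_1,\pi_2,\pi_3\}$ consists of three new players.
Put $M=6|U|+5$, $Y_1=Y_2=\emptyset$ and $Y_3=X_0$.
The available sets are:
\begin{itemize}[itemsep=0pt]
\item $\{u\}$ at cost $6$, for each $u\in U$;
\item $\{\pi_p\}\cup Y_p$ at cost $M$, and $\{\pi_p,\iota_p\}\cup Y_p$ at cost $M+4$, for each $p\in[3]$;
\item $P\cup(U\setminus C)$ at cost $3M-\beta_C$, for each clause $C$.
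\end{itemize}
We work with the savings $\gamma(S)=M|S\cap P|+6|S\cap U|-c(S)$.

\begin{lemma}
\label{lem:savings}
For $X\subseteq U$ and $P'\subsetneq P$, we have $\gamma(X\cup P')=\sum_{\pi_p\in P'}a_p(X)$ and $\gamma(X\cup P)=V(X)$.
\end{lemma}
\begin{proof}
Consider any $P'\subseteq P$.
The coalition $X\cup P'$ has a cover of cost $M|P'|+6|X|$.
Every available set costs at least $M-1$ for each member of $P$ that it contains.
A cover in which members of $P$ occur more than $|P'|$ times therefore costs at least $(M-1)(|P'|+1)>M|P'|+6|U|$.
So an optimal cover contains each member of $P'$ once and no other member of $P$.

The sets $Y_p\cup\{\iota_p\}$ are pairwise disjoint.
Hence the best cover that uses no set of the last kind saves $\sum_{\pi_p\in P'}a_p(X)$.
A set of the last kind can be used only if $P'=P$, and then only together with singletons from $U$.
The best such cover saves $V(X)$, which is at least $|a(X)|$ by Lemma \ref{lem:level}.
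\end{proof}

\begin{theorem}
\label{thm:cover}
Deciding whether a weighted set cover game is population monotonic is $\mathrm{EXPTIME}$-complete, even if the costs are written in unary.
\end{theorem}
\begin{proof}
The game above has polynomial size and polynomially bounded costs.
By Lemma \ref{lem:gate}, it suffices to show that a PMAS of $\gamma$ yields a solution, and that a coloring yields a PMAS.

Suppose first that $\gamma$ has a PMAS.
Apply Lemma \ref{lem:team} with $T_1=\{\pi_1,\iota_1\}$, $T_2=\{\pi_2,\iota_2\}$ and all other players in $T_3$.
Put $\varphi(X)=f(X\cup P)$.
By Lemma \ref{lem:savings},
\begin{equation}
\label{eq:phi}
\varphi \text{ is nondecreasing},\qquad |\varphi(X)|=V(X),\qquad \varphi(X)\ge a(X)\qquad\text{for all }X\subseteq U.
\end{equation}
Two valid transversals that differ only in one block other than $R$ have the same value of $V$ as their intersection, by \eqref{eq:critical}.
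So they have the same value of $\varphi$.
Define
\[
y_r(z)=\varphi(\langle r,g_r,z,z\rangle)-6(k-1)e_3 .
\]
Then $|y_r(z)|=2$, and $g_r$ may be replaced with any $g\in G$ such that $r\in R_g$ and $z\in Q_g$.
For $i\in I_r$, changing first $z_i$ and then $z'_i$ preserves validity, which gives (S2).
For a gate $g$ and $z\in Q_g$, the transversals $\langle r,g,z,z\rangle$ with $r\in R_g$ contain a common critical set on which $V$ is smaller by one.
This gives (S3).
Finally, at $\langle\iota_q,g_0,0,0\rangle$ the vectors $\varphi\geq a$ have the same sum, so they are equal.
Together with (S2) this gives \eqref{eq:iota}, and hence (S1).

Suppose next that the original system has a coloring, and extend it by \eqref{eq:iota}.
It suffices to construct a function $\varphi$ satisfying \eqref{eq:phi}.
Indeed, we then obtain a PMAS by paying $\pi_p$ the amount $\varphi_p(X)$ in $X\cup P$ and the amount $a_p(X)$ in $X\cup P'$ when $\pi_p\in P'\subsetneq P$, and paying nothing to members of $U$.

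For a critical set $X$, put $\varphi(X)=6(k-1)e_3+\hat y(X)$, where $\hat y$ is defined as follows.
For a valid transversal $\langle r,g,z,z'\rangle$, and for each set obtained from it by deleting an element other than $r$, let $\hat y=y_r(z)$.
This is well defined by (S2), because two valid transversals can differ only in the block $Z_i$ just when $i\in I_r$.
For the set obtained by deleting $r$, let $\hat y=0$ if $g=g_0$.
If $g\neq g_0$, use (S3) to choose $\hat y$ with $0\le\hat y\le\bigwedge_{r'\in R_g}y_{r'}(z)$ and $|\hat y|=1$.
For a set $X$ that is not critical, put
\[
\varphi_p(X)=\begin{cases}2&\text{if }\ell(X)\ge k,\\ a_p(X)&\text{otherwise}\end{cases}\quad(p=1,2),
\qquad
\varphi_3(X)=V(X)-\varphi_1(X)-\varphi_2(X).
\]
Then $|\varphi|=V$ by \eqref{eq:critical}, and $0\le\varphi_1,\varphi_2\le2$.

We check that $\varphi(X)\ge a(X)$.
For critical $X$, this holds because $|X\cap X_0|\le k-1$, $\hat y(X)\geq0$, and $\hat y(X)=2e_p$ whenever $\iota_p\in X$.
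If $\ell(X)\ge k$, then $\varphi_1(X)=\varphi_2(X)=2$ and $\varphi_3(X)\ge6k-4\ge a_3(X)$.
In the remaining case it follows from $V(X)\ge|a(X)|$.

It remains to compare $X$ with $X'=X\cup\{u\}$, where $u\notin X$.
If $\ell(X)=\ell(X')\le k-1$, then $X'$ is a valid transversal by Lemma \ref{lem:level}, and $\hat y(X)\le\hat y(X')$ by construction.
If $\ell(X)=\ell(X')\ge k$, then $\varphi_1$ and $\varphi_2$ are unchanged, and $\varphi_3$ grows with $V$.
Now let $\ell(X')=\ell(X)+1$.
Then $V$ grows by at least $4$ and $\varphi_1+\varphi_2$ by at most $4$, so $\varphi_3$ does not decrease.
For $p=1,2$, either $\ell(X')\ge k$ and $\varphi_p(X')=2\geq\varphi_p(X)$, or $\ell(X)\le k-2$ and $\varphi_p(X)=a_p(X)\le a_p(X')\le\varphi_p(X')$.
Hence $\varphi$ is nondecreasing, and \eqref{eq:phi} holds.
\end{proof}

In a \emph{metric facility location game} the players are clients in a metric space.
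The cost of a coalition is the least total cost of opening uncapacitated facilities and connecting each of its members to an open one.

\begin{corollary}
\label{cor:fl}
Deciding whether a metric facility location game is population monotonic is $\mathrm{EXPTIME}$-complete, even if opening costs and distances are written in unary.
\end{corollary}
\begin{proof}
We use the standard metric encoding of set cover (see \cite{GK99}).
Let $\Delta$ be the total cost of all sets in a set cover game.
Turn each set into a facility with the same cost, at distance $\Delta$ from its members and $3\Delta$ from the other players.
These distances extend to a metric by taking shortest paths.
An optimal solution serves every client at distance $\Delta$, so the cost of $S$ is $c(S)+\Delta|S|$.
Adding an additive function does not affect the existence of a PMAS.
\end{proof}

We end by returning to independent set games \cite{DIN99,XWF21}.
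Suppose that every edge of a simple graph has one owner, and that a player may own several edges.
A vertex is \emph{available} to a coalition if the coalition owns all edges at that vertex.
The value of the coalition is the maximum size of an independent set of available vertices.
When each player owns one edge, population monotonicity can be tested in polynomial time \cite{WXDX22}.

\begin{corollary}
\label{cor:is}
If a player may own several edges, then deciding whether an independent set game is population monotonic is $\mathrm{EXPTIME}$-complete, even on complete multipartite graphs.
\end{corollary}
\begin{proof}
We realize the game $\gamma$ of Lemma \ref{lem:savings} on a complete multipartite graph.
All but four vertices are given a \emph{demand}, which is a set of at most four players.
For each clause $C$, take a part with $\beta_C$ vertices of demand $P$, and six vertices of demand $P\cup\{u\}$ for each $u\in U\setminus C$.
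Take one more part with six vertices of demand $\{\pi_3,u\}$ for each $u\in X_0$, and two vertices of demand $\{\pi_p,\iota_p\}$ for each $p\in[3]$.
Add four \emph{special} vertices, each forming a part by itself.

The demands of two adjacent non-special vertices share a member of $P$; give the edge between them to such a member.
Distribute the four edges from a non-special vertex to the special vertices among the players of its demand, with at least one for each.
Give the three perfect matchings on the special vertices to $\pi_1$, $\pi_2$ and $\pi_3$, respectively.

A non-special vertex is now available to $S$ exactly when its demand lies in $S$.
A special vertex is available only if $P\subseteq S$, and then $\gamma(S)\ge2$.
Every independent set lies within one part.
By Lemmas \ref{lem:level} and \ref{lem:savings}, the value of $S$ is therefore $\gamma(S)$, and the reduction in Theorem \ref{thm:cover} applies.
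\end{proof}

\section{Concluding remarks}
\label{sec:end}

Convexity implies population monotonicity, which implies total balancedness.
For flow games the first property is easy to test and the third always holds, yet the second is EXPTIME-complete.
The efficient characterizations known for independent set, matching and vertex cover games therefore cannot extend to flow, linear production or weighted set cover games.
Unless $\mathrm{NP}=\mathrm{EXPTIME}$, neither the existence nor the non-existence of a PMAS in these classes always has a short certificate that can be checked in polynomial time.

Several restricted cases are not covered by our reductions.
Our networks use capacities that grow with the input and are not series-parallel, and in our set cover games a player may lie in many sets.
It would be interesting to determine the complexity for flow games with bounded capacities or on series-parallel networks, and for weighted vertex cover games.

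\end{document}
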